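# FACTORIAL CONVERGENCE OF A NEWTON METHOD FOR ALMOST EVERY TILT OF A REVERSE CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $f(x)-v\cdot x$ subject to $g(x)\le 0$, where $f:R^n\to R$ is semiconcave, $g:R^n\to R^m$ is concave, and neither need be differentiable. A constraint qualification and a bounded level set are assumed. We give a feasible Newton method that uses only values and supergradients and solves at most $2n+4$ convex quadratic programs per step. For almost every $v$ it converges from every feasible start to a Kuhn-Tucker point, with error $o(k^{-k/(4n+2)})$ after $k$ steps. This requires either that the data have locally Lipschitz gradients or that each step also tests one point of a dense sequence. Apart from the constant in the exponent, no method with a bounded number of value and gradient evaluations per step can guarantee a better rate. In particular, the quadratic rate asserted by Mangasarian for smooth problems of this kind cannot be guaranteed.

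## 1. INTRODUCTION

Mangasarian [9] proposed a Newton method for the reverse convex problems studied by Rosen [18] and Meyer [11]. We write such a problem as

**1.1** $$\underset{x\in X}{\text{minimize}}\ f_v(x):=f(x)-v\cdot x,\qquad X=\{x\in R^n\mid g(x)\le0\},$$

where $g:R^n\to R^m$ is concave and $v\in R^n$ is a parameter, the *tilt*. His method minimizes the quadratic Taylor polynomial of the objective subject to the linearized constraints. Theorem 2.8 of [9] asserts quadratic convergence to a Kuhn-Tucker point. It assumes a bounded, uniformly positive definite, Lipschitz Hessian of $f$, a short first step, and a constraint qualification. Notably, it asks only one continuous derivative of $g$, and no nondegeneracy of the limit.

That assertion is false. Take $n=2$, $f(x)=\frac12\|x\|^2$, $g(x)=1-\|x\|^2$ and $0<\|v\|<1$. The Hessian is constant, so all hypotheses of [9] hold at every feasible start. The iteration is

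**1.2** $$x_{k+1}=v+\lambda_kx_k,\qquad \lambda_k=\frac{1+\|x_k\|^2-2v\cdot x_k}{2\|x_k\|^2}\ge\frac{1-\|v\|^2}{2}.$$

The Kuhn-Tucker points are $\pm v/\|v\|$, and a nonzero component orthogonal to $v$ decreases at best linearly. The error in [9] precedes its inequality 3.22, where optimality in one subproblem is tested against the solution of the next, which need not be feasible for the first. Linear rates for such iterations are familiar in the smooth nondegenerate case [10].

The superlinear convergence theorems in the literature known to us require more structure. Some assume second derivatives together with second order sufficiency or quadratic growth [17,2,6]. Others assume semismoothness and regularity of the optimality system [16,7], or smooth behavior along a manifold [12]. The recent acceleration of difference-of-convex iterations in [1] uses a Dini-type condition on the Hessian. Nondegeneracy is known to be generic for sufficiently smooth data [19] and for semialgebraic data [4]. An arbitrary concave function, even a continuously differentiable one, need have none of this structure.

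In this work we determine, up to a constant in the exponent, the rate that concavity yields for almost every tilt. We do not require differentiability, convexity of $f$, or a good starting point. We ask that $f-\frac M2\|\cdot\|^2$ be concave for a known $M>0$, and we divide the objective by $M$ so that $M=1$.

When $\varphi-\frac12\|\cdot\|^2$ is concave, let $\partial\varphi(x)$ be the set of *supergradients*, that is, of vectors $q$ with $\varphi(y)\le\varphi(x)+q\cdot(y-x)+\frac12\|y-x\|^2$ for all $y$. This map is nonempty-valued and locally bounded, and its graph is closed. For concave $\varphi$ the quadratic term may be omitted. Given $z\in X$, $\xi\in R^n$ and any $q_0\in\partial f(z)$, $q_i\in\partial g_i(z)$, our subproblem is

**1.3** $$\underset{y}{\text{minimize}}\ (q_0-v)\cdot(y-z)+\tfrac12\|y-z-\xi\|^2\quad\text{subject to}\quad g_i(z)+q_i\cdot(y-z)\le0,\ \ i=1,\dots,m.$$

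Its solution can be discontinuous in $z$, so Newton methods for Lipschitz equations do not apply. We show, however, that for almost every tilt it is nearly linear on certain thin boxes around a local solution. These have width $s$ in some directions and $s^2$ in the others. Varying $\xi$ produces points of these boxes, and there we take differences as in Steffensen's method [15].

Section 2 contains the algorithm, the assumptions, the convergence theorem and a theorem on its sharpness. These theorems are proved in Sections 3 and 4. The Appendix supplies a differentiation lemma.

## 2. ALGORITHM, ASSUMPTIONS AND RATE OF CONVERGENCE

Let $T(z,\xi)$ be the solution of 1.3, let $T(z)=T(z,0)$, and let $-\Delta(z)$ be the optimal value for $\xi=0$. The supergradients chosen at a point are kept throughout a step. The coordinate vectors are $e_1,\dots,e_n$.

**2.1 Algorithm:** Choose $x_0\in X$. Given $x_k$, put $s_k=\Delta(x_k)^{1/2}$ and proceed as follows.

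(a) With $\xi_0=0$ and $\xi_l=s_ke_l$, compute
$$z_l=T(x_k,\xi_l),\qquad r_l=z_0+\xi_l-T(z_l),\qquad l=0,\dots,n.$$

(b) If $s_k>0$ and the matrix $J$ with columns $(r_l-r_0)/s_k$, $l=1,\dots,n$, is nonsingular, compute $z_*=T(x_k,-J^{-1}r_0)$. Then let $y_k$ be whichever of $z_0$ and $T(z_*)$ has the smaller value of $f_v$. Otherwise let $y_k=z_0$.

(c) Optionally choose a trial point $\tilde x_k$. If $\tilde x_k\in X$ and $f_v(\tilde x_k)<f_v(y_k)-s_k$, let $x_{k+1}=\tilde x_k$. In all other cases let $x_{k+1}=y_k$.

A step uses at most $2n+4$ quadratic programs and supergradients at no more than $n+3$ points. Our assumptions are these.

**2.2** $f-\frac12\|\cdot\|^2$ and $g_1,\dots,g_m$ are finite and concave on $R^n$.

**2.3** For each $x\in X$ there is an $e\in R^n$ such that $q\cdot e<0$ whenever $g_i(x)=0$ and $q\in\partial g_i(x)$.

**2.4** The set $\{x\in X\mid f_v(x)\le f_v(x_0)\}$ is bounded.

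For differentiable $g$, 2.3 is the constraint qualification of [9]. After scaling, 2.2 and 2.4 follow from the Hessian bounds and concavity assumed in [9], when those are imposed on all of $R^n$. By 2.2 the feasible set of 1.3 contains $z$ and lies in $X$, and

**2.5** $$\tfrac12\|T(z)-z\|^2\le\Delta(z)\le f_v(z)-f_v(T(z)).$$

**2.6 Definition:** A sequence $\{x_k\}$ converges *factorially* to $\bar x$ iff $\|x_k-\bar x\|\le k^{-\mu k}$ for some $\mu>0$ and all large $k$. A point $\bar x\in X$ is *proximally stationary* iff $f_v(x)\ge f_v(\bar x)-C\|x-\bar x\|^2$ for some $C$ and all $x\in X$ near $\bar x$.

Factorial convergence is R-superlinear and gives accuracy $\varepsilon$ in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps. Every local solution is proximally stationary.

**2.7 Factorial Convergence Theorem.** Let 2.2 and 2.3 hold. There is a set $\mathcal N\subset R^n$ of measure zero, depending only on $f$ and $g$, such that every run of algorithm 2.1 satisfying 2.4 has the following properties.

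(i) For every $v$, the iterates are feasible, $f_v(x_k)$ is nonincreasing, and each accumulation point $\bar x$ is a Kuhn-Tucker point, that is, for some $\bar u\in R^m$,

**2.8** $$v\in\partial f(\bar x)+\sum_i\bar u_i\,\partial g_i(\bar x),\qquad \bar u\cdot g(\bar x)=0,\qquad g(\bar x)\le0,\qquad\bar u\ge0.$$

(ii) If $v\notin\mathcal N$ and some accumulation point $\bar x$ is proximally stationary, then

**2.9** $$\|x_k-\bar x\|=o\big(k^{-k/(4n+2)}\big).$$

Moreover, unless $x_k=\bar x$ for all large $k$, the numbers $\delta_k=f_v(x_k)-f_v(\bar x)$ satisfy $\sum_k(\delta_{k+1}/\delta_k)^{2n+1}<\infty$.

(iii) For $v\notin\mathcal N$, such an accumulation point exists in each of the following cases.

- (a) $f$ and $g$ have locally Lipschitz gradients. No trial points are needed.
- (b) The trial points form a dense sequence in $R^n$. Then $\bar x$ is a global solution of 1.1.
- (c) The vectors $\tilde x_k-x_k$ are drawn uniformly from a fixed ball centered at $0$, independently of the past. Then the conclusion holds with probability one, and $\bar x$ is a local solution.
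- (d) No trial points are used and $x_0$ is close enough to a local solution. Then $\bar x$ is that solution.

Dependent active supergradients and nonunique multipliers are allowed. The estimate 2.9 is asymptotic, and we give no bound on the number of steps before it takes effect.

For the next theorem let $n=2$, $m=1$ and $f=\frac12\|\cdot\|^2$. A *method* is any deterministic Borel rule that selects a point $y_k$ from $v$ and the values of $g$ and $\nabla g$ at $y_1,\dots,y_{k-1}$. The iterates of an algorithm are counted among these points. Let $V=(-\frac14,\frac14)\times(-2,-1)$.

**2.10 Sharpness Theorem.** For every method the following hold. In each case $g$ satisfies 2.3, and 1.1 has a unique Kuhn-Tucker point $\bar x(v)$ for the tilts concerned.

(i) There is a concave $g\in C^2$ such that, for almost every $v\in V$, $\|y_k-\bar x(v)\|\ge k^{-4k}$ for all large $k$.

(ii) For each $v\in V$ there are a concave $g$ with Lipschitz gradient and a $\lambda>0$ such that $\|y_k-\bar x(v)\|\ge\lambda^{k+1}$ for all $k$.

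(iii) There is a *convex* $g\in C^1$ such that, for a set of tilts of positive measure, $\|y_k-\bar x(v)\|\ge10^{-4k}$ for all large $k$.

The problems in (i) and (ii) satisfy all hypotheses of [9]. By (i), with a bounded number of evaluations per step, only the constant in the exponent of 2.9 can be improved. We do not claim that our constant is the best. By (ii) the null set cannot be removed. By (iii) no analogous theorem holds for convex constraints, so in this respect reverse convex constraints are the easier ones.

## 3. PROOF OF FACTORIAL CONVERGENCE THEOREM

The rate will come from an elementary lemma.

**3.1 Lemma** (Sufficient condition for factorial convergence) If $\delta_k>0$ and $\sum_k(\delta_{k+1}/\delta_k)^p<\infty$ for some $p>0$, then $\delta_k=o(k^{-k/p})$.

*Proof* Choose $k_0$ so that the sum over $k\ge k_0$ is at most $\frac12$, and let $l=k-k_0>0$. The arithmetic-geometric mean inequality gives $(\delta_k/\delta_{k_0})^p\le(2l)^{-l}$. Since $k^k/l^l=k^{k_0}(1+k_0/l)^l\le(3k)^{k_0}$, we get $\delta_k^pk^k\to0$. Q.E.D.

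We next study a minimax problem, to which 1.1 will be reduced in Lemma 3.20. Let $F_i-\frac12\|\cdot\|^2$ be finite and concave on $R^n$ for $i=0,\dots,m$, and put
$$F=\max_iF_i,\qquad h=\sum_i\big(\tfrac12\|\cdot\|^2-F_i\big).$$
Call $(x,v)$ a *proximal pair* if, for some $N$ and all $y$ near $x$,

**3.2** $$F(y)\ge F(x)+v\cdot(y-x)-N\|y-x\|^2.$$

We parametrize these pairs by the device of Minty [13]. Fix a positive integer $N$, a closed ball $B$ with rational center and radius, and a nonempty $I\subset\{0,\dots,m\}$. Consider the compact set of pairs $(x,v)$ such that $x\in B$, $\|v\|\le N$, $F_i(x)=F(x)$ for $i\in I$, and 3.2 holds for all $y\in B$. Put $\kappa=2N+1$ and $\eta=v+\kappa x$. Adding 3.2 for two such pairs gives

**3.3** $$(\eta-\eta')\cdot(x-x')\ge\|x-x'\|^2.$$

So $x=c(\eta)$ is a Lipschitz function on the compact set $A$ of these $\eta$, and $v=w(\eta):=\eta-\kappa c(\eta)$. Extend $c$ to a Lipschitz map on $R^n$ with compact support, and extend $w$ by the same formula.

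For integers $0\le d\le n$ and $K\ge1$, let $A(d,K)$ be the compact set of $\eta\in A$ for which some $d$-dimensional subspace $U$ satisfies

**3.4** $$F_i(c(\eta)+e)\ge F(c(\eta))+w(\eta)\cdot e-K\|e\|^2\qquad(i\in I,\ e\in U,\ \|e\|\le1/K).$$

Call $\zeta\in A$ *regular* if it has the following three properties:

- it is a density point of $A$;
- $c$ is differentiable at $\zeta$, and $Dw(\zeta)$ is nonsingular;
- the conclusion of Lemma A.1 holds at $\zeta$ for $c$, $h$ and each set $A(d,K)$ containing $\zeta$.

We use Rademacher's theorem, the density theorem and the area formula [5]. With Lemma A.1, the first two show that the nonregular points lie in the union of a null set and $\{\det Dw=0\}$. By the area formula their image under $w$ is null. Let $\mathcal N(F)$ be the union of these images over the countably many triples $(N,B,I)$.

Until the end of Lemma 3.19, fix a proximal pair $(\bar x,v)$ with $v\notin\mathcal N(F)$. Take $I=\{i\mid F_i(\bar x)=F(\bar x)\}$. Choose $N$ and $B$ so that the pair belongs to the compact set above and $\bar x$ is interior to $B$. Then $\zeta=v+\kappa\bar x$ is regular. By translating and subtracting a common affine function from the $F_i$, we arrange that
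$$\bar x=v=\zeta=0,\qquad F(0)=0.$$
This does not affect second differences of $h$.

Let $S=Dc(0)$, let $W$ be its range, and let $d=\dim W$. Let $P$ and $Q$ be the orthogonal projections on $W$ and $W^\perp$, and put
$$[x]=\max\{\|Px\|,\|Qx\|^{1/2}\}.$$
The sets $\{[x]\le s\}$ are the boxes mentioned in Section 1. Below, $C$ and the constants in $O(\cdot)$ depend only on the data just fixed. In particular they do not depend on the choice of supergradients.

**3.5 Lemma** (Structure at a generic point) We have $0\in A(d,K)$ for some $K$. There is a $\gamma>0$ such that, for all $x$ near $0$ and all $p_i\in\partial F_i(x)$,

**3.6** $$\max_{i\in I}p_i\cdot b\ge\gamma\|b\|\qquad(b\in W^\perp),$$

**3.7** $$|F_i(x)|\le C[x]^2,\qquad\|Pp_i\|\le C[x]\qquad(i\in I),$$

**3.8** $$F(x)\ge\gamma\|Qx\|-C\|x\|^2.$$

Furthermore,

**3.9** $$\|Qc(\eta)\|\le C\|c(\eta)\|^2\qquad(\eta\in A).$$

*Proof* Since $0$ is a density point, for every $\xi$ there are points $\eta_\tau=\tau\xi+o(\tau)$ of $A$ as $\tau\downarrow0$. They satisfy $c(\eta_\tau)=\tau S\xi+o(\tau)$. Hence 3.3 gives $\xi\cdot S\xi\ge\|S\xi\|^2$, so $\ker S^T\subset\ker S$. Comparing dimensions, $\ker S=W^\perp$.

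For $i\in I$, $p_i\in\partial F_i(0)$ and $c=c(\eta)$ with $\eta\in A$, we have

**3.10** $$-N\|c\|^2\le F(c)=F_i(c)\le p_i\cdot c+\tfrac12\|c\|^2.$$

Taking $\eta=\eta_\tau$ gives $p_i\cdot S\xi\ge0$ for every $\xi$. Thus $Pp_i=0$.

Suppose that some $p_i\in\partial F_i(0)$ and some nonzero $b\in W^\perp$ satisfy $p_i\cdot b\le0$ for all $i\in I$. Then $F(\tau b)\le\frac12\tau^2\|b\|^2$ for small $\tau>0$. With $\xi=b$ we have $c(\eta_\tau)=o(\tau)$ and $w(\eta_\tau)=\tau b+o(\tau)$. Apply 3.2 for this pair at $y=\varepsilon\tau b$, and use the first inequality of 3.10:
$$\tfrac12\varepsilon^2\tau^2\|b\|^2\ge(\varepsilon-N\varepsilon^2)\tau^2\|b\|^2-o(\tau^2).$$
This is impossible for small fixed $\varepsilon>0$. Compactness of the unit sphere, with the local boundedness and closed graph of $\partial F_i$, now gives 3.6.

By 3.6 at $x=0$ with $b=-Qc$, some $i\in I$ has $p_i\cdot c\le-\gamma\|Qc\|$. Then 3.10 gives 3.9.

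By 3.9, 3.10 and Lipschitz continuity, $F_i(Pc)\ge-C\|c\|^2$ for $i\in I$ and $c\in c(A)$. Suppose $d>0$, and let $a_1,\dots,a_d$ be an orthonormal basis of $W$. For small $\tau$ there are $2d$ points $Pc=\pm\tau a_l+o(\tau)$ with $c\in c(A)$ and $\|c\|=O(\tau)$. Their convex hull contains the ball of radius $\tau/(2\sqrt d)$ about $0$ in $W$. The concave function $F_i-\frac12\|\cdot\|^2$ is at least $-C\tau^2$ at these points, and hence on their hull. Together with $Pp_i=0$ this gives
$$-C\|a\|^2\le F_i(a)\le\tfrac12\|a\|^2\qquad(i\in I,\ a\in W\text{ small}),$$
which is trivial if $d=0$. Thus $0\in A(d,K)$ for some $K$, with $U=W$. Lipschitz continuity now gives the first part of 3.7.

Finally, let $x\ne0$ be small, $i\in I$ and $p_i\in\partial F_i(x)$. For $a\in W$ with $\|a\|=[x]$,
$$p_i\cdot a\ge F_i(x+a)-F_i(x)-\tfrac12\|a\|^2\ge-C[x]^2,$$
which gives the second part of 3.7. Also $F_i(x)\ge F_i(Px)+p_i\cdot Qx-\frac12\|Qx\|^2$, so 3.8 follows from 3.6. Q.E.D.

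Given $z$ and $p_i\in\partial F_i(z)$, put $L_i(y)=F_i(z)+p_i\cdot(y-z)$ and

**3.11** $$\Phi_{z,\xi}(y)=\max_iL_i(y)+\tfrac12\|y-z-\xi\|^2.$$

In the next two lemmas, $T(z,\xi)$ denotes the minimizer of 3.11 and $\Delta(z)=F(z)-\min\Phi_{z,0}$. Then 2.5 holds with $F$ in place of $f_v$. Let $S_j$ and $\beta_j$ be given by Lemma A.1 at $0$ for the set $A(d,K)$ of Lemma 3.5.

**3.12 Lemma** (Approximate linearity of the subproblem) There is a constant $C_1\ge1$ with the following property. For small $\sigma>0$, define $j$ by $C_1\sigma\le2^{-j}<2C_1\sigma$ and put $\beta(\sigma)=\beta_j$. There are matrices $G(\sigma)$, with $G(\sigma)Q=Q$ and with a nonsingular limit as $\sigma\downarrow0$, such that for $[z]\le\sigma$ and $\|\xi\|\le\sigma$,

**3.13** $$[T(z,\xi)]\le C\sigma,$$

**3.14** $$\|T(z,\xi)-z+G(\sigma)z-P\xi\|\le C\beta(\sigma)^{1/2}\sigma,$$

**3.15** $$F(T(z))\le F(z)-\Delta(z)\le C\big(\|z\|^2+\beta(\sigma)\sigma^2\big).$$

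Moreover, for all $z$ near $0$,

**3.16** $$C^{-1}[z]^2\le\Delta(z)\le C[z]^2.$$

*Proof* a) By 3.6 and 3.7, $\Phi_{z,\xi}(z)\le C\sigma^2$, and for all $y$,
$$\Phi_{z,\xi}(y)\ge\gamma\|Q(y-z)\|+\tfrac18\|y-z\|^2-C\sigma^2.$$
This gives 3.13 and the upper bound in 3.16. When $y$ and $z$ are both near $0$, only indices in $I$ can attain the maximum in 3.11.

b) We find a point of $c(A(d,K))$ close to $z$. Since $\ker S=W^\perp$, the restriction $S|_W$ is invertible on $W$. So is $PS_j|_W$ for large $j$. Put
$$H_j=(PS_j|_W)^{-1}-\kappa\,\mathrm{Id}_W,\qquad G(\sigma)=Q+H_jP.$$
The limit of $H_j$ is $(S|_W)^{-1}(\mathrm{Id}-\kappa S)|_W$. It is invertible because $Dw(0)$ is.

Write $t=2^{-j}$ and $\beta=\beta_j$, so that $\sigma\le t\le\beta$. Let $\xi'=(PS_j|_W)^{-1}Pz$. Both $\|\xi'\|$ and $\|S_j\xi'\|$ are at most $C_0\sigma$, where $C_0$ does not depend on $C_1$. Take $C_1\ge C_0$. Lemma A.1 applied to $\xi'$ supplies an $\eta\in A(d,K)$. Write
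$$c=c(\eta),\qquad w=w(\eta),\qquad a=P(z-c),\qquad b=Q(z-c).$$
For small $\sigma$ we have $\|c\|\le(C_0+1)\sigma$. By 3.9, $\|b\|\le C_0'\sigma^2$ with $C_0'$ independent of $C_1$. Fix $C_1$ so that also $C_1^2\ge C_0'$. Then A.2 and $w=\eta-\kappa c$ give
$$\|a\|\le C\beta\sigma,\qquad\|b\|\le t^2,\qquad\|w\|\le C\sigma,\qquad\|Pw-H_jPz\|\le C\beta\sigma.$$
In particular $\|z-c\|\le C\beta\sigma$.

c) We show that the linearizations at $z$ are nearly exact at $c$. For $i\in I$ the function $E_i(y)=L_i(y)+\frac12\|y-z\|^2-F_i(y)$ is nonnegative. Hence
$$E_i(c)\le E_i(c)+E_i(2z-c)=2F_i(z)-F_i(c)-F_i(2z-c)+\|z-c\|^2.$$
By the supergradient bound in 3.7, replacing $z$ by $c+b$ and $2z-c$ by $c+2b$ changes the values of $F_i$ by $O(\sigma\|a\|)$. Each summand of $h$ is convex, so A.3 gives
$$2F_i(c+b)-F_i(c)-F_i(c+2b)\le h(c)-2h(c+b)+h(c+2b)\le\beta t^2.$$
Since $F_i(c)=F(c)$, we obtain

**3.17** $$L_i(c)+\tfrac12\|c-z\|^2\le F(c)+C\beta\sigma^2\qquad(i\in I).$$

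By 3.7 and 3.9, $F(c)\le C\|c\|^2\le C(\|z\|^2+\beta\sigma^2)$. Evaluating $\Phi_{z,0}$ at $c$ now proves 3.15.

d) Let $U$ be a subspace satisfying 3.4 for $\eta$. For $e\in U$ with $\|e\|=\beta^{1/2}\sigma$, combine $E_i(c+e)\ge0$ with 3.4 and 3.17. This gives $(p_i-w)\cdot e\ge-C\beta\sigma^2$. Using both $e$ and $-e$, we get

**3.18** $$|(p_i-w)\cdot e|\le C\beta^{1/2}\sigma\|e\|\qquad(e\in U,\ i\in I).$$

By 3.6, 3.7 and 3.18, every $e\in U$ satisfies
$$\gamma\|Qe\|\le\max_{i\in I}(p_i\cdot e-p_i\cdot Pe)\le C\sigma\|e\|.$$
Since $\dim U=d$, the projection $P$ maps $U$ bijectively onto $W$, and $\|Qe\|\le C\sigma\|Pe\|$ on $U$.

Let $y=T(z,\xi)$. By optimality, $z+\xi-y$ is a convex combination of the $p_i$, $i\in I$. So 3.18 holds with $z+\xi-y$ in place of $p_i$. Since $\|z+\xi-y-w\|\le C\sigma$, it follows that
$$\|P(z+\xi-y-w)\|\le C\beta^{1/2}\sigma.$$
Together with $\|Qy\|\le C\sigma^2$ and the estimate of $Pw$, this proves 3.14.

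e) Let $z\ne0$, and take $\sigma=[z]$ and $\xi=0$. From 3.14 and 2.5, $\|z\|^2\le C\Delta(z)+C\beta\sigma^2$. From 3.8 and 3.15, $\gamma\|Qz\|\le\Delta(z)+C(\|z\|^2+\beta\sigma^2)$. Hence $\sigma^2\le C\Delta(z)+C\beta\sigma^2$. Since $\beta\to0$, this completes 3.16. Q.E.D.

**3.19 Lemma** (Effect of one step) Let $x\ne0$ be near $0$, let $s=\Delta(x)^{1/2}$, and let $y$ result from steps (a) and (b) of 2.1 at $x$, with $F$ in place of $f_v$. Then, for a constant $C_3$,
$$[y]\le Cs,\qquad F(y)\le C\beta(C_3s)s^2.$$

*Proof* By 3.16, $s$ and $[x]$ are comparable. By 3.13, $\|z_0\|\le C_2s$ for some $C_2$. Choose $C_3\ge C_2+1$ such that $[x]\le C_3s$, and $[T(x,\xi)]\le C_3s$ whenever $\|\xi\|\le(C_2+1)s$. Put $\sigma=C_3s$, $G=G(\sigma)$ and $\varepsilon=\beta(\sigma)^{1/2}$.

For these $\xi$, 3.14 gives $T(x,\xi)=z_0+P\xi+O(\varepsilon s)$. Apply 3.14 again at $z_l$, and use $(\mathrm{Id}-G)Q=0$:
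$$T(z_l)=(\mathrm{Id}-G)(z_0+\xi_l)+O(\varepsilon s),\qquad r_l=G(z_0+\xi_l)+O(\varepsilon s).$$
Thus $J=G+O(\varepsilon)$ is nonsingular, and $-J^{-1}r_0=-z_0+O(\varepsilon s)$ has norm at most $(C_2+1)s$. Consequently $[z_*]\le\sigma$, and
$$z_*=Qz_0+O(\varepsilon s)=O(\varepsilon s).$$
The assertions follow from 3.13 and 3.15 at $z_*$. Q.E.D.

We now return to problem 1.1 in its original coordinates. For a positive integer $\alpha$, let $F_0=f$ and $F_i=f+\alpha g_i$, and denote their maximum by $F^\alpha$. Thus $F^\alpha=f+\alpha g^+$, where $g^+=\max\{0,g_1,\dots,g_m\}$.

**3.20 Lemma** (Reduction to the minimax problem) Let 2.2 and 2.3 hold and let $\bar x\in X$.

(a) The point $\bar x$ is a limit of points where $g<0$.

(b) The multipliers of 1.3 are bounded for $z\in X$ near $\bar x$ and $\|\xi\|\le1$. For these $z,\xi$ and all large $\alpha$, problem 1.3 gives the same $T$ and $\Delta$ as 3.11 does for the functions $F_i(x)-v\cdot x$ with the corresponding supergradients.

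(c) If $\bar x$ is proximally stationary, then $(\bar x,v)$ is a proximal pair of $F^\alpha$ for all large $\alpha$.

*Proof* Move a short distance from $\bar x$ in the direction given by 2.3. This yields $\hat y$ and $\varepsilon>0$ such that $g_i(x)+q\cdot(\hat y-x)\le-\varepsilon$ for all $i$, all $x$ near $\bar x$ and all $q\in\partial g_i(x)$. By concavity,
$$g_i(x+\tau(\hat y-x))\le(1-\tau)g_i(x)-\tau\varepsilon\qquad(0\le\tau\le1).$$
This proves (a).

Taking $\tau=g^+(x)/\varepsilon$ gives a point of $X$ within $Cg^+(x)$ of $x$. If $\bar x$ is proximally stationary, Lipschitz continuity therefore gives $f_v(x)\ge f_v(\bar x)-C\|x-\bar x\|^2-Cg^+(x)$ near $\bar x$. This proves (c).

Let $u$ be a multiplier of 1.3. The solution minimizes the Lagrangian, so $\varepsilon\sum u_i$ is at most the objective of 1.3 at $\hat y$ minus its optimal value. This difference is uniformly bounded. When $\alpha\ge\sum u_i$, the optimality conditions of 1.3 imply those of 3.11, and the optimal values differ by $f_v(z)$. This proves (b). Q.E.D.

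*Proof of Theorem 2.7* Let $\mathcal N=\bigcup_\alpha\mathcal N(F^\alpha)$.

(i) The iterates are feasible, and $f_v(x_{k+1})\le f_v(x_k)-s_k^2$ by 2.5. By 2.4 the values decrease to a finite limit $\bar f$. Thus $s_k\to0$ and $T(x_k)-x_k\to0$. Along a convergent subsequence the supergradients are bounded, and so are the multipliers, by Lemma 3.20. Passing to the limit in the optimality conditions of 1.3 gives 2.8.

(ii) Choose $\alpha$ by Lemma 3.20 and normalize as before, so that $\bar x=0$ and $\delta_k=F(x_k)$. Every $\delta_k$ is nonnegative, because $\bar x$ is an accumulation point. If $x_k=0$, then $s_k=0$ by 3.16, and the sequence stays at $0$. Suppose this never happens.

Fix a small $\sigma_0>0$. If $[x_k]\le\sigma_0$, then 3.7 and 3.16 give

**3.21** $$s_k^2\le\delta_k-\delta_{k+1}\le\delta_k\le C[x_k]^2\le C's_k^2\le s_k.$$

Accepting a trial point would make $\delta_{k+1}<\delta_k-s_k\le0$. So $x_{k+1}=y_k$, and Lemma 3.19 gives

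**3.22** $$[x_{k+1}]\le C\delta_k^{1/2},\qquad\delta_{k+1}\le C\beta(C_3s_k)\delta_k.$$

Some $k$ satisfies both $[x_k]\le\sigma_0$ and $C\delta_k^{1/2}\le\sigma_0$. By induction, 3.21 and 3.22 hold from then on.

Since $\beta(\sigma)\to0$, eventually $\delta_{k+1}\le\delta_k/2$. Since $s_k^2$ is comparable to $\delta_k$, each index $j$ in Lemma 3.12 corresponds to $\sigma=C_3s_k$ for a bounded number of these $k$. Therefore $\sum\beta_j^{2n+1}<\infty$ implies $\sum(\delta_{k+1}/\delta_k)^{2n+1}<\infty$. Lemma 3.1 and $\|x_k\|\le C\delta_k^{1/2}$ now give 2.9.

(iii) In case (a), let $\bar x$ be any accumulation point and let $\bar u$ satisfy 2.8. For $x\in X$ near $\bar x$,
$$f_v(x)\ge f_v(x)+\bar u\cdot g(x)\ge f_v(\bar x)-C\|x-\bar x\|^2.$$

For (b) and (c), suppose $x'\in X$ and $f_v(x')<\bar f$. By Lemma 3.20(a), arbitrarily near $x'$ there is a rational ball contained in $X$ on which $f_v\le\bar f-\varepsilon$, for some $\varepsilon>0$. Such a ball contains $\tilde x_k$ for only finitely many $k$. Otherwise, since $s_k\to0$, one of these trial points would be accepted.

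In case (b) every ball is visited infinitely often, so no such $x'$ exists. In case (c) we use the conditional Borel-Cantelli lemma. With probability one, every rational ball that lies in the sampling ball infinitely often is visited infinitely often. So no such $x'$ lies near an accumulation point.

In case (d), the proof of (ii) used the accumulation hypothesis only to start the induction and to ensure $\delta_{k+1}\ge0$. The first now follows from the choice of $x_0$. The second follows from local minimality and $[y_k]\le C[x_k]$. Q.E.D.

## 4. PROOF OF SHARPNESS THEOREM

We use random and adversarial constructions in the tradition of Nemirovsky and Yudin [14]. In all cases $g(t,t')=\psi(t)-t'$, so 2.3 holds, and $v=(v_1,v_2)$ will be infeasible. The Kuhn-Tucker points are then the points $(t,\psi(t))$ with $\psi(t)>v_2$ and

**4.1** $$\Psi(t):=t+(\psi(t)-v_2)\psi'(t)-v_1=0.$$

Let $t_k$ be the first coordinate of $y_k$.

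For (i) and (ii) let $v\in V$ and $\psi(t)=\varphi(t)-t^2/20$. Call $\varphi$ *admissible* if $|\varphi|$, $|\varphi'|$ and the Lipschitz constant of $\varphi'$ are at most $1/20$. Then $\psi$ is concave, $\Psi'\ge\frac12$ almost everywhere, and $|\Psi(0)|<\frac12$. So 4.1 has a unique root $t^*$, and $|t^*|<1$. On $[-2,2]$ we also have $\frac34\le\psi-v_2\le2.05$, $|\psi'|\le\frac14$ and $\Psi'\le2$.

Fix a smooth $\theta$ supported in $[-2,2]$ with $\theta(t)=t$ on $[-1,1]$. Suppose an admissible $\varphi$ contains the term $\omega\ell^2\theta((t-\tau)/\ell)$, where $\ell\le1$. For $|t|\le2$ and $|t-\tau|\le\ell$,

**4.2** $$\frac{\partial\Psi(t)}{\partial\omega}=\ell\big(\psi(t)-v_2+(t-\tau)\psi'(t)\big)\in[\ell/2,\,3\ell].$$

*Proof of (i)* Let $\ell_j=(j!)^{-4}$ and
$$\varphi(t)=\sum_{j\ge1}\sum_{l\in\mathbb Z}\omega_{jl}\,\ell_j^2\,\theta(t/\ell_j-l),$$
where the $\omega_{jl}$ are independent and uniform on $[-a/j^2,a/j^2]$. For small $a>0$, every such $\varphi$ is admissible and of class $C^2$. Say that an evaluation at $t$ *reveals* all $\omega_{jl}$ with $|t/\ell_j-l|\le2$. These coefficients determine the answer.

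Fix $v$ and an integer $r\ge1$. Suppose $k$ is the first index with $|t_k-t^*|\le4\ell_{k+r}$. Put $j=k+r-1$ and let $l$ be an integer nearest to $t_k/\ell_j$. Every earlier $t_i$ is farther than $4\ell_j$ from $t^*$, hence farther than $3\ell_j$ from $t_k$. So the following event occurs: $\omega_{jl}$ is unrevealed after $k-1$ evaluations, $|t_k|\le2$, and $|\Psi(t_k)|\le8\ell_{j+1}$.

To bound its probability, condition on the revealed coefficients, which determine $t_k$ and $l$. Then condition on all remaining coefficients except $\omega_{jl}$. If unrevealed, $\omega_{jl}$ is still uniform. By 4.2 it must fall in an interval of length at most $32\ell_{j+1}/\ell_j$, which has probability at most $16/(aj^2)$.

Hence such a $k$ exists with probability at most $\sum_{j\ge r}16/(aj^2)$, and this tends to zero as $r\to\infty$. Almost surely, then, some $r$ satisfies $|t_k-t^*|>((k+r)!)^{-4}$ for all $k$. The right side exceeds $k^{-4k}$ for large $k$. By Fubini's theorem, some choice of the coefficients has this property for almost every $v\in V$.

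*Proof of (ii)* Take a small $a\le1/12$, and put $\lambda=a/10$, $\ell_k=\lambda^k$ and $\varphi_0=0$. Let $\tau_k$ be the root of 4.1 for $\varphi_{k-1}$, and set
$$\varphi_k(t)=\varphi_{k-1}(t)\pm a\ell_k^2\,\theta((t-\tau_k)/\ell_k).$$
By 4.2 the two signs move the root in opposite directions, by between $a\ell_k/4$ and $6a\ell_k$. So the two possible intervals $[\tau_{k+1}-2\ell_{k+1},\tau_{k+1}+2\ell_{k+1}]$ are disjoint, and both lie in $(\tau_k-\ell_k,\tau_k+\ell_k)$. Choose the sign whose interval misses $t_k$, and answer the $k$-th evaluation using $\varphi_k$.

Later terms are supported in the chosen interval, so they do not alter this answer. The second derivatives of the terms have disjoint supports. Hence, for small $a$, every $\varphi_k$ and their limit are admissible. The root $t^*=\lim\tau_k$ for the limit lies within $\ell_{k+1}$ of $\tau_{k+1}$. Thus $|t_k-t^*|\ge\lambda^{k+1}$.

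*Proof of (iii)* Start with $[-1,1]$ at level $0$. Give each interval, with center $\tau$ and half-length $\ell$, two children with half-length $\ell/10$ and centers $\tau\pm\omega\ell$. Here $\omega\in\{\frac13,\frac23\}$ is decided by an independent fair coin for each parent. Let $Z$ be the resulting Cantor set, and let $\mu$ be the probability measure that divides mass equally between children. Put
$$\psi(t)=\int\max\{t-\tau,0\}\,d\mu(\tau).$$
This function is nonnegative, convex and of class $C^1$.

For $v_2\in(-2,-1)$, the map $t\mapsto t+(\psi(t)-v_2)\psi'(t)$ is an increasing homeomorphism of $R$ whose Stieltjes measure dominates $\mu$. So 4.1 has a unique root $t^*$, and $t^*\in Z$ for a set of $v_1$ of measure at least $1$.

On each interval of the construction, $\mu$ is symmetric about the center. Hence $\psi(t)$ and $\psi'(t)$ depend only on the coins of the intervals containing $t$. Fix $v$, and let each evaluation reveal these coins in order of level. The four possible children of an interval are disjoint. So each newly revealed coin ends the current evaluation with conditional probability at least $\frac12$.

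By the strong law for bounded martingale differences, almost surely the first $k$ evaluations reveal at most $3k$ coins, for all large $k$. Then $t_k$ lies in no interval of level $3k$. Points of $Z$ stay at least $\ell/5$ from the ends of an interval of half-length $\ell$ containing them. Thus $\operatorname{dist}(t_k,Z)\ge10^{-3k}/5$. By Fubini's theorem, some choice of coins has this property for almost every $v\in R\times(-2,-1)$. The tilts among these with $t^*\in Z$ form the required set. Q.E.D.

## APPENDIX

The lemma below combines three estimates. Part a) of its proof is a form of Dorronsoro's theorem [3], which we prove for completeness. Part b) uses the monotonicity of difference quotients of a convex function; a related summability argument for scalar concave equations appears in [21]. Part c) adapts the Marcinkiewicz integral [20, Chapter I].

**A.1 Lemma** (Summable errors of differentiation) Let $c:R^n\to R^n$ be Lipschitz with compact support, let $h:R^n\to R$ be convex, and let $E\subset R^n$ be compact. For almost every $\zeta\in E$ there are matrices $S_j\to Dc(\zeta)$ and numbers $\beta_j\ge2^{-j}$, with $\sum_{j\ge0}\beta_j^{2n+1}<\infty$, having the following property. If $t=2^{-j}$ and $\|\xi\|\le t$, then some $\eta\in E$ satisfies

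**A.2** $$\|\eta-\zeta-\xi\|\le\beta_jt,\qquad\|c(\eta)-c(\zeta)-S_j\xi\|\le\beta_jt,$$

**A.3** $$h(c(\eta))-2h(c(\eta)+b)+h(c(\eta)+2b)\le\beta_jt^2\qquad\text{for all }\|b\|\le t^2.$$

*Proof* Maxima and integrals in $e$ are over the closed unit ball. Suppose $\varphi\ge0$ on this ball, with maximum and Lipschitz constant at most $\Lambda$. Then $\varphi\ge\frac12\max\varphi$ within distance $\max\varphi/(2\Lambda)$ of a maximizer. Hence

**A.4** $$(\max\varphi)^{n+p}\le C(n,p,\Lambda)\int\varphi^p\,de\qquad(p\ge1).$$

a) Let $\chi$ be a standard mollifier and $\chi_t=t^{-n}\chi(\cdot/t)$. Put $S_j=\chi_t*Dc$, where $t=2^{-j}$. Then $S_j\to Dc$ almost everywhere. Define
$$R_j(\zeta,e)=\frac{c(\zeta+te)-c(\zeta)}t-S_j(\zeta)e.$$
Its Fourier transform in $\zeta$ is $\hat c(\omega)m_j(\omega,e)$, where
$$m_j=\frac{\exp(it\,\omega\cdot e)-1}t-i(\omega\cdot e)\hat\chi(t\omega),\qquad|m_j|\le C\min\{t\|\omega\|^2,1/t\}.$$
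Thus $\sum_j|m_j|^2\le C\|\omega\|^2$. By Plancherel's theorem,
$$\sum_j\iint\|R_j\|^2\,de\,d\zeta\le C\int\|Dc\|^2<\infty.$$
The functions $R_j(\zeta,\cdot)$ are uniformly bounded and uniformly Lipschitz. By A.4, the numbers $\rho_j(\zeta)=\max_e\|R_j(\zeta,e)\|$ satisfy $\sum_j\rho_j^{n+2}<\infty$ for almost every $\zeta$.

b) For $x$ in the bounded set $c(R^n)$ and $\tau=2^{-l}$, let $a_l(e)=(h(x+\tau e)-h(x))/\tau$. Then
$$0\le\frac{h(x)-2h(x+\tau e)+h(x+2\tau e)}\tau=2\big(a_{l-1}(e)-a_l(e)\big).$$
These functions of $e$ are uniformly Lipschitz for $l\ge0$. Their sum telescopes and is bounded uniformly in $x$ and $e$. Let $D_j(x)$ be the maximum over $e$ of the function with $l=2j$. By A.4,

**A.5** $$\sum_jD_j(x)^{n+1}\le C\qquad\text{for every }x\in c(R^n).$$

c) Define
$$\varphi_j(y)=\min_{\eta\in E}\big\{2^j\|y-\eta\|+D_j(c(\eta))\big\}.$$
For a given $y$, use one nearest point $\eta\in E$ for all $j$. A geometric series and A.5 then give
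$$\sum_{j\ge0:\ \operatorname{dist}(y,E)\le2^{-j}}\varphi_j(y)^{n+1}\le C.$$
This sum is empty when $\operatorname{dist}(y,E)>1$, so it is integrable in $y$. Substituting $y=\zeta+2^{-j}e$, we obtain
$$\int_E\sum_j\int\varphi_j(\zeta+2^{-j}e)^{n+1}\,de\,d\zeta<\infty.$$
For $\zeta\in E$ the functions $e\mapsto\varphi_j(\zeta+2^{-j}e)$ are uniformly bounded and have Lipschitz constant at most $1$. By A.4, their maxima $\nu_j(\zeta)$ satisfy $\sum_j\nu_j^{2n+1}<\infty$ for almost every $\zeta\in E$.

d) Put $\beta_j=2^{-j}+\rho_j+(1+\operatorname{Lip}c)\nu_j$. Since $n+2\le2n+1$, the series $\sum\beta_j^{2n+1}$ converges. Given $\xi$, a point $\eta$ attaining $\varphi_j(\zeta+\xi)$ satisfies A.2 and A.3. Q.E.D.
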